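# When can adjustment replace rerandomization? A necessary and sufficient network condition under low-order interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, rerandomization and optimal linear adjustment are known to reach the same asymptotic variance when neighborhoods are small. We determine the networks on which this oracle variance can be reached at the analysis stage. We assume fair independent assignment, a known interference network, and a Horvitz–Thompson estimator with variance $O(1/n)$ whose summands have bounded mean square and interactions of a fixed order. The answer does not depend on that order. It is given by one number $\rho$, defined through a spectral-norm completion of the adjacency matrix.

If $\rho\to0$, an explicit weighting estimator is asymptotically at least as precise as the oracle. This holds for any fixed number of low-order, possibly assignment-dependent auxiliary effects satisfying influence and contraction conditions. Otherwise, even with one binary covariate, rerandomization beats each estimator for some potential outcomes. The condition restricts equal-sized clusters to size $o(\sqrt n)$ but allows Erdős–Rényi networks of degree $o(n)$. On networks that exclude a fixed complete bipartite graph, the precision guarantee holds with a fourth-moment bound in place of the order restriction. An example shows that this fails on general networks. Finally, on Erdős–Rényi networks of degree $n^\kappa$ with $1/2<\kappa<1$, oracle precision is attainable although the oracle coefficient has no uniformly consistent estimator.

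## 1 Introduction

An experimenter can use covariates before assignment, by rerandomizing (Morgan and Rubin, 2012), or afterwards, by adjusting the estimator (Lin, 2013). Without interference, the two give the same asymptotic variance as the balance threshold tends to zero (Li and Ding, 2020). Zhang, Wei and Liu (2026) extend this duality to network experiments with assignment-dependent auxiliary variables, under the approximate neighborhood interference model of Leung (2022). Their adjustment estimates the optimal coefficient from a network covariance estimator. On regular networks, their Assumption 5 requires the degree to be $o(n^{1/4})$.

The two sides of this duality need different information. Rerandomization reduces the imbalance without knowing how it affects the estimator. Adjustment must infer that effect from one experiment, in which each treatment may act weakly on many outcomes. We ask on which networks this is possible.

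Several papers give sufficient conditions for successful adjustment, including Lu, Wang and Zhang (2024), Wang and Li (2025), and Yu, Zhao and Liu (2026). Yuan, Li and Li (2026) establish gains from rerandomization and argue that adjustment is more delicate under interference. Existing lower bounds concern other questions. Kojevnikov and Song (2023) show that a clique containing a positive fraction of the sample prevents consistent variance estimation. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound minimax risks over designs and estimators. We are not aware of an earlier necessary and sufficient condition on an arbitrary network for attaining the oracle variance.

We obtain three main results. Each assumes fair independent assignment, exact neighborhood interference on a known network, and a root-$n$ Horvitz–Thompson (HT) estimator.

First, we give such a condition for outcomes of any fixed interaction order and bounded mean square. We define a network index $\rho$ by a convex program. For a binary covariate, the minimax excess of the scaled mean squared error over the oracle variance lies between $\rho^4/40$ and $C\rho$ on every network. The upper bound extends to low-order assignment-dependent auxiliary effects with small influences, with one extra term that measures their departure from normality.

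Second, we show that adjustment is strictly easier than estimating the adjustment coefficient. On Erdős–Rényi networks of degree $n^\kappa$, $1/2<\kappa<1$, the coefficient of a binary covariate has no uniformly consistent estimator, even for quadratic HT summands. Our estimator still attains oracle precision. It does so by removing the interactions that obscure the coefficient together with the linear term.

Third, we examine outcomes of unrestricted order with bounded fourth moments. The upper bound persists on networks that exclude a fixed complete bipartite graph, which covers the Erdős–Rényi networks above. On other networks it can fail completely: we give an example with $\rho\to0$ in which no estimator uniformly recovers any fraction of the gain from rerandomization.

Section 2 gives the framework, and Section 3 defines the index. Section 4 constructs the estimator, and Section 5 states the lower bounds. Section 6 discusses limitations. All proofs are in the Appendix.

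## 2 Framework and notation

Let $A$ be the adjacency matrix of a known undirected network on $n\ge2$ units. Let $N_i$ consist of unit $i$ and its neighbors, and write $\bar A=A+I$ and $\Delta=\max_i|N_i|$. The treatments $D_i$ are independent Bernoulli$(1/2)$ variables, and $w_i=2D_i-1$. The potential outcomes $Y_i(\cdot)$ are fixed. Unit $i$ has a known, finitely valued exposure $T_i$ with $\pi_i(t)=\mathbb P(T_i=t)>0$. We fix a contrast $q$ with $q(t)\neq0$ for every exposure $t$.

**Assumption 1 (Neighborhood interference).** The functions $Y_i$ and $T_i$ are *local*: they depend on $w$ only through $(w_j:j\in N_i)$.

The HT estimator, the exposure effect, and the scaled error are
$$
\hat\tau=\frac1n\sum_iZ_i,\qquad \tau=\mathbb E\hat\tau,\qquad F=\sqrt n(\hat\tau-\tau),\qquad\text{where } Z_i=\frac{q(T_i)}{\pi_i(T_i)}Y_i .
$$
The multiplier of $Y_i$ is known, local and nonzero, so we may describe the potential outcomes by $Z=(Z_i)$. An estimator is any function of $(w,Z(w))$.

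Every function of $w$ has an expansion $f=\sum_Sf[S]\chi_S$, where $\chi_S=\prod_{j\in S}w_j$. Its degree is the largest $|S|$ with $f[S]\ne0$. We write $\|f\|^2=\mathbb Ef^2$ and use $|v|$ for the Euclidean norm of a vector. The operator, nuclear and Frobenius norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$. We consider the classes
$$
\begin{aligned}
\mathcal Z_\beta&=\Big\{Z\text{ local}:\ \deg Z_i\le\beta\text{ for all }i,\ \ n^{-1}\textstyle\sum_i\mathbb EZ_i^2\le1,\ \ \|F\|\le1\Big\},\\
\mathcal Z_\infty&=\Big\{Z\text{ local}:\ n^{-1}\textstyle\sum_i\mathbb EZ_i^4\le1,\ \ \|F\|\le1\Big\}.
\end{aligned}
$$
The first applies the low-order interaction model of Cortez-Rodriguez, Eichhorn and Yu (2023) to the HT summands. For the direct effect, $T_i=D_i$ and $Z_i=2w_iY_i$, so outcomes of order $\beta-1$ have $\deg Z_i\le\beta$. The second class places no restriction on the order.

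Let $\hat\tau_G\in\mathbb R^p$ be the HT contrast of auxiliary variables $G_i$, which are known functions of $w$. Its standardized estimation error is
$$
H=\operatorname{Cov}(\hat\tau_G)^{-1/2}(\hat\tau_G-\mathbb E\hat\tau_G).
$$
Our results apply equally to any known function $H(w)$ with mean zero and identity covariance.

**Assumption 2 (Auxiliary effects).** For constants $d$ and $L$, each $H_l$ has degree at most $d$, and $\sum_{S\ni j}H_l[S]^2\le L/n$ for every $j$.

For sets $P,Q$, let $\Gamma_f(P,Q)=f[P\cup Q]\mathbf 1\{P\cap Q=\emptyset\}$. Let $\gamma(f)$ be the operator norm of this matrix restricted to nonempty $P$ and $Q$, and put $\gamma=\max_l\gamma(H_l)$. The requirement $\gamma\to0$ is a form of the usual contraction condition for asymptotic normality of polynomials (Nourdin, Peccati and Reinert, 2010).

**Example 1.** Consider the direct effect. Baseline covariates give a linear $H$, so $\gamma=0$. A binary covariate $x\in\{-1,1\}^n$ gives
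$$
H_x=n^{-1/2}\sum_jx_jw_j .
$$
On an $r$-regular network, the centered share of treated neighbors gives $H=\{2/(nr)\}^{1/2}\sum_{i<j}A_{ij}w_iw_j$. Here $d=L=2$ and $\gamma=(2r/n)^{1/2}$.

The oracle coefficient, estimator and variance are
$$
b=\mathbb E(FH),\qquad \hat\tau_{\rm or}=\hat\tau-n^{-1/2}b^\top H,\qquad \sigma^2=\|F\|^2-|b|^2 .
$$
Rerandomization accepts an assignment when $|H|^2\le a$. When $(F,H)$ is asymptotically normal, the asymptotic variance of $F$ under this design tends to $\sigma^2$ as $a\to0$ (Zhang, Wei and Liu, 2026, Theorem 1). We measure the cost of leaving everything to the analysis stage by the regret
$$
\operatorname{Reg}_\beta(A,H)=\inf_{\check\tau}\sup_{Z\in\mathcal Z_\beta}\{n\mathbb E(\check\tau-\tau)^2-\sigma^2\},
$$
where the infimum is over all estimators under the original design.

## 3 A completion index for the network

Call a pair $(M,y)\in\mathbb R^{n\times n}\times\mathbb R^n$ *admissible* if $M_{ij}=y_j$ whenever $j\in N_i$. Define
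$$
\rho^2=\frac1n\min_{(M,y)\text{ admissible}}\big\{\|M\|_{\rm op}^2+|y-\mathbf 1|^2\big\}.\tag{1}
$$
For $y=\mathbf 1$, this keeps the ones of $\bar A$ and replaces its zeros so as to minimize the operator norm. The vector $y$ allows a few troublesome columns to be discounted. Related completion problems underlie the theta function of Lovász (1979) and are studied for adjacency matrices by Bottazzi and Varela (2026).

**Lemma 1.** With the maximum over nonzero matrices $B$ such that $B_{ij}=0$ for $j\notin N_i$,
$$
\rho=\max_B\frac{\mathbf 1^\top B\mathbf 1}{\sqrt n\,(\|B\|_*^2+|B^\top\mathbf 1|^2)^{1/2}} .
$$

The minimizer in (1) will define our estimator. The maximizer in Lemma 1 will define the spillovers in the lower bound.

**Proposition 1.**

(a) Every network satisfies $\Delta/(2n)\le\rho^2\le\Delta^2/(n+\Delta^2)$.

(b) If the units can be partitioned into $g$ cliques, then $\rho^2\ge n/(n+g^2)$.

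(c) Suppose edges are drawn independently with probabilities at most $1/2$, and every expected degree is at most $\bar d$. Then $\rho^2\le C(\bar d+\log n)/n$ with probability tending to one, for a universal $C$.

For disjoint complete clusters of size $\Delta$, parts (a) and (b) give $\rho^2=\Delta^2/(n+\Delta^2)$. A random geometric network of radius $r$ in the unit square splits into $O(r^{-2})$ cliques, so its transition also occurs at degree $\sqrt n$. By part (c), networks with independent edges have $\rho\to0$ up to degree $o(n)$, whatever their community structure. The degree alone therefore does not determine $\rho$.

## 4 Adjustment by completed weights

### 4.1 The estimator

To motivate the construction, imagine that $F$ is a polynomial in $H$ and in other variables independent of $H$. Replacing $H$ by an independent $\xi\sim\mathcal N(0,I_p)$ and averaging over $\xi$ would remove all dependence on $H$. Taylor's formula expresses this average through the derivatives of $F$ at the realized assignment. We estimate these random derivatives directly, and never need their means.

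Let $(M,y)$ attain (1), and put $M_i(S)=|S|^{-1}\sum_{j\in S}M_{ij}$. For a multi-index $\alpha\in\mathbb N_0^p$ of order $|\alpha|=k\geq1$, let the list $l_1,\dots,l_k$ contain each $l$ exactly $\alpha_l$ times. Define
$$
K_{i,\alpha}=\sum_{S_1,\dots,S_k}\ \prod_{r=1}^kM_i(S_r)H_{l_r}[S_r]\chi_{S_r},\qquad \varphi_\alpha(z)=\mathbb E(z+\xi)^\alpha ,
$$
where the sum is over pairwise disjoint nonempty sets. The estimator of order $\beta$ is
$$
\tilde\tau_\beta=\frac1n\sum_i\omega_iZ_i,\qquad 
\omega_i=1+\sum_{1\le|\alpha|\le\beta}\frac{(-1)^{|\alpha|}}{\alpha!}\varphi_\alpha(H)K_{i,\alpha}.\tag{2}
$$
For example, $p=1$ and $\beta=2$ give $\omega_i=1-HK_{i,1}+\frac12(H^2+1)K_{i,2}$. The weights use no outcomes. For fixed $\beta,d,p$, they require one semidefinite program and sums of polynomially many terms.

When $M=\bar A$ and $H$ is linear, the first-order weights are of the type used by Hu, Li and Wager (2022) for indirect effects. Li and Wager (2022) reduce the variance of such weights by balancing leading eigenvectors. The completion in (1) serves a similar purpose on an arbitrary network.

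### 4.2 Precision guarantees

**Theorem 1.** Under Assumptions 1 and 2, for every network, $\beta\ge1$ and $Z\in\mathcal Z_\beta$,
$$
n\mathbb E(\tilde\tau_\beta-\tau)^2\le\sigma^2+C(\rho+\gamma),\qquad
\sqrt n\,\|\tilde\tau_\beta-\hat\tau_{\rm or}\|\le C\{\rho+\gamma+\gamma(F)\},
$$
where $C$ depends only on $\beta,d,p,L$.

The order enters Theorem 1 only through the constant, and one matrix $M$ serves all orders and all auxiliary variables. If $\rho$, $\gamma$ and $\gamma(F)$ all vanish, the estimator has the same limiting distribution as the oracle. This equivalence survives any rerandomization whose acceptance probability is bounded away from zero.

The order restriction can be removed when no large group of units shares many neighbors.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the network contains no complete bipartite subgraph with $m$ vertices on each side. Then, for every $Z\in\mathcal Z_\infty$,
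$$
n\mathbb E(\tilde\tau_{m+d}-\tau)^2\le\sigma^2+C(\rho+\gamma),
$$
where $C$ depends only on $m,d,p,L$.

Theorem 2 allows arbitrary local outcomes and exposure mappings within $\mathcal Z_\infty$. The vector $H$ must still have low order.

## 5 Lower bounds

### 5.1 Necessity of the network condition

**Theorem 3.** Suppose Assumption 1 holds and $H=H_x$ for some $x\in\{-1,1\}^n$. Let $\check\tau$ be any estimator.

(a) On every network there is $Z\in\mathcal Z_1$ such that, for all $a\ge1/n$,
$$
n\mathbb E(\check\tau-\tau)^2\ge\sigma^2+\frac{\rho^4}{40},\qquad
n\mathbb E\{(\hat\tau-\tau)^2\mid H^2\le a\}\le\sigma^2+a+\frac1{n-1}.
$$

(b) If the units can be partitioned into $g\le(n/40)^{1/2}$ cliques, there is $Z\in\mathcal Z_1$ with $F=\pm H$ and
$$
n\mathbb E(\check\tau-\tau)^2\ge1-40g^2/n .
$$
If the cliques have equal sizes, one can take $|Z_i|\le2$.

In part (b), the HT error is asymptotically normal and is entirely explained by the covariate. Rerandomization reduces its scaled mean squared error from one to at most $a$. Yet when $g=o(\sqrt n)$, no analysis of the original experiment guarantees any fixed fraction of this gain.

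Theorems 1 and 3(a) give the criterion.

**Corollary 1.** Fix $\beta\ge1$ and a sequence of networks, and suppose Assumption 1 holds. The following are equivalent.

(i) $\rho\to0$.

(ii) $\limsup_n\operatorname{Reg}_\beta(A,H)\le0$ for every sequence $H$ satisfying Assumption 2 with fixed $d,p,L$ and $\gamma\to0$.

(iii) $\limsup_n\operatorname{Reg}_\beta(A,H_x)\le0$ for some sequence of binary covariates.

### 5.2 Oracle precision without a consistent coefficient

The usual route to oracle precision is a consistent estimator of $b$. The next result shows that this route cannot prove Theorem 1 or Theorem 2.

**Theorem 4.** Suppose Assumption 1 holds, $H=H_x$, $\Delta\ge\sqrt n$, $\min_i|N_i|\ge\Delta/2$ and $\operatorname{tr}(\bar A^4)\le c_0\Delta^4$. Then every estimator $\check b$ satisfies
$$
\sup_{Z\in\mathcal Z_2\cap\mathcal Z_\infty}\mathbb E(\check b-b)^2\ge c,
$$
where $c>0$ depends only on $c_0$.

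**Corollary 2.** Suppose Assumption 1 holds and $H=H_x$. Draw an Erdős–Rényi network with edge probability $n^{\kappa-1}$, where $1/2<\kappa<1$. There are $\beta$, $C$ and $c>0$, depending only on $\kappa$, such that with probability tending to one,
$$
\sup_{\mathcal Z_\infty}\{n\mathbb E(\tilde\tau_\beta-\tau)^2-\sigma^2\}\le Cn^{(\kappa-1)/2},\qquad
\inf_{\check b}\sup_{\mathcal Z_\infty}\mathbb E(\check b-b)^2\ge c .
$$

Because $|b|\le1$, truncation shows that the second bound also rules out uniform consistency in probability. Informally, the error in the construction behaves like $(b+H')H$, where $H'$ is the imbalance of an unobserved covariate. The data reveal $b+H'$ but not $b$. This is enough for adjustment, since subtracting the whole product does at least as well as subtracting $bH$.

### 5.3 Unrestricted order on general networks

One cannot drop both the order restriction of Theorem 1 and the subgraph restriction of Theorem 2.

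**Theorem 5.** Suppose Assumption 1 holds and $H=H_x$. Let $k\geq1$, and start from disjoint cliques of size $s\ge\max(k^3,512)$. From each, delete the edges of a $k$-regular graph whose adjacency matrix has second singular value $\lambda$. Then $\rho\le s\lambda/(k\sqrt n)$. Nevertheless, for every estimator $\check\tau$ there is $Z\in\mathcal Z_\infty$ with $F=\pm H$ and
$$
n\mathbb E(\check\tau-\tau)^2\ge1-1200\,n/s^2 .
$$

Take $k$ even, $s=k^3$ and $n=k^5\lfloor\sqrt k\rfloor$. A uniformly random $k$-regular graph on $s$ vertices has $\lambda=O(\sqrt k)$ with probability tending to one when $k=O(s^{2/3})$ (Cook, Goldstein and Johnson, 2018). Both $\rho^2$ and $n/s^2$ are then $O(k^{-1/2})$. On these networks the entire oracle gain is attainable at every fixed order, and no fixed fraction of it is uniformly attainable at unrestricted order.

## 6 Discussion

For low-order outcomes, the index $\rho$ determines whether the oracle variance can be reached without changing the design. It depends only on the network and can be computed before the experiment.

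Several questions remain open. Our regret bounds, of orders $\rho^4$ and $\rho$, locate the transition but do not give the exact rate. Theorem 5 shows that unrestricted outcomes need a different index, which we have not identified. The lower bounds apply to any larger model that contains our constructions, but the upper bounds rely on absent edges carrying no interference. We have also not treated unequal assignment probabilities, growing $p$, or variance estimation.

## Appendix: Proofs

### A.1 The index

*Proof of Lemma 1.* Give pairs $(M,y)$ the norm $(\|M\|_{\rm op}^2+|y|^2)^{1/2}$. Then $\sqrt n\rho$ is the distance from $(0,\mathbf 1)$ to the subspace of admissible pairs. It therefore equals the largest value at $(0,\mathbf 1)$ of a linear functional of norm one that vanishes on this subspace. The functionals vanishing there are $\sum_{ij}B_{ij}(y_j-M_{ij})$, with $B$ as in the statement. Such a functional has norm $(\|B\|_*^2+|B^\top\mathbf 1|^2)^{1/2}$ and value $\mathbf 1^\top B\mathbf 1$ at $(0,\mathbf 1)$. ∎

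*Proof of Proposition 1.* (a) For the optimal pair and every $i$,
$$
n\rho^2\ge\sum_{j\in N_i}\{y_j^2+(1-y_j)^2\}\ge|N_i|/2 .
$$
For the upper bound, use $(t\bar A,t\mathbf 1)$ with $t=n/(n+\Delta^2)$, and note that $\|\bar A\|_{\rm op}\le\Delta$.

(b) In Lemma 1, let $B$ average within each clique. Then $\|B\|_*=g$ and $B^\top\mathbf 1=\mathbf 1$.

(c) We use the following consequence of Bandeira and van Handel (2016). Suppose a symmetric matrix has zero diagonal and independent centered entries in $[-1,1]$ above it, and the variances in each row sum to at most $v$. Then its operator norm is at most $C(v+\log n)^{1/2}$ with probability tending to one.

Let $\eta_{ij}$ be the edge probabilities. Put $M_{ii}=1$ and $M_{ij}=(A_{ij}-\eta_{ij})/(1-\eta_{ij})$ for $i\neq j$. Then $(M,\mathbf 1)$ is admissible, and the bound applies to $M-I$ with $v=2\bar d$. ∎

### A.2 Operators on low-degree functions

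Put $\epsilon=\rho+\gamma$. This is bounded, and $n^{-1/2}\le\sqrt2\,\epsilon$ by Proposition 1(a). In Sections A.2 and A.3, "bounded" quantities and constants depend only on $\beta,d,p,L$, and on $m$ for Theorem 2. A function is $O(\epsilon)$ if its norm is. An operator is $O(\epsilon)$ if it maps each $f$ of bounded degree to a function of bounded degree and norm at most $C\epsilon\|f\|$.

We use the standard lowering and raising operators on the cube. Let $\partial_j\chi_S=\chi_{S\setminus j}\mathbf 1\{j\in S\}$, with adjoint $\partial_j^*\chi_S=\chi_{S\cup j}\mathbf 1\{j\notin S\}$, and let $\partial_P=\prod_{j\in P}\partial_j$. Operators with different indices commute, and
$$
w_j=\partial_j+\partial_j^*,\qquad \partial_j\partial_j^*=1-\partial_j^*\partial_j,\qquad\partial_j^2=0 .
$$
A set of bounded size has boundedly many subsets. For sets of bounded size and functions of bounded degree, Parseval's identity and Cauchy–Schwarz therefore give
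$$
\Big\|\sum_P\partial_P^*f_P\Big\|^2\le C\sum_P\|f_P\|^2,\qquad\sum_Q\|\partial_Qf\|^2\le C\|f\|^2 .\tag{3}
$$
Hence, for a matrix $T$ indexed by sets of bounded size,
$$
\sum_{P,Q}T(P,Q)\partial_P^*\partial_Q=O(\|T\|_{\rm op}).\tag{4}
$$
Multiplication by $f$ is the case $T=\Gamma_f$, with empty sets included. For $f$ of bounded degree, this operator is $O(\|f\|)$, since $\|\Gamma_f\|_{\rm F}\le C\|f\|$.

Define $\mathcal D_l=\sum_SH_l[S]\partial_S$ and $\mathcal D^\alpha=\prod_l\mathcal D_l^{\alpha_l}$. The operators $\mathcal D_l$ commute, lower the degree, and annihilate constants. They and their adjoints are $O(1)$. The next lemma shows that they act like derivatives with respect to $H$.

**Lemma 2.** As operators, $H_l=\mathcal D_l+\mathcal D_l^*+O(\epsilon)$. For every fixed polynomial $\psi$ with partial derivatives $\psi_l$,
$$
\mathcal D_l\,\psi(H)=\psi(H)\,\mathcal D_l+\psi_l(H)+O(\epsilon).\tag{5}
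$$

*Proof.* In the expansion of multiplication by $H_l$, the terms with $P$ or $Q$ empty give $\mathcal D_l+\mathcal D_l^*$. The rest is $O(\gamma)$ by (4).

Next, expand $\mathcal D_l\mathcal D_k^*$ using $\partial_j\partial_j^*=1-\partial_j^*\partial_j$ at each shared index. Let $R$ be the set of indices at which the term $1$ is chosen. Then
$$
\mathcal D_l\mathcal D_k^*=\sum_{P,Q}(-1)^{|P\cap Q|}\sum_R\Gamma_{H_k}(P,R)\Gamma_{H_l}(R,Q)\,\partial_P^*\partial_Q .
$$
We split the terms into three groups.

- Those with $R\ne\emptyset$ and $P=Q=\emptyset$ sum to $\mathbb E(H_kH_l)=\mathbf 1\{k=l\}$.
- The other terms with $R\ne\emptyset$ form a coefficient matrix of Frobenius norm $O(\gamma)$. Indeed, if $P$ or $Q$ is nonempty, the corresponding factor has operator norm at most $\gamma$, and the other factor has bounded Frobenius norm.
- Those with $R=\emptyset$ agree with $\mathcal D_k^*\mathcal D_l$ unless $P\cap Q\neq\emptyset$. The difference has squared Frobenius norm at most $4\sum_{P\cap Q\ne\emptyset}H_k[P]^2H_l[Q]^2\le4dL/n$.

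By (4) and the first claim, $\mathcal D_lH_k-H_k\mathcal D_l=\mathbf 1\{k=l\}+O(\epsilon)$. Induction on the degree of $\psi$ gives (5). ∎

### A.3 The upper bounds

The first step shows that the completed weights recover derivatives of $F$ of every bounded order.

**Lemma 3.** Let the $Z_i$ be local and of bounded degree, with $n^{-1}\sum_i\|Z_i\|^2\le1$ and $\|F\|\le1$. For $1\le|\alpha|\le\beta$, we have $\|K_{i,\alpha}\|\le C\rho$ and
$$
n^{-1/2}\sum_iK_{i,\alpha}Z_i=\mathcal D^\alpha F+O(\epsilon).
$$

*Proof.* **Step 1: decoupling.** Let $k=|\alpha|$. Assign the units independently and uniformly to classes $V_1,\dots,V_k$, and put
$$
H^r=\sum_{S\subseteq V_r}k^{|S|}H_{l_r}[S]\chi_S,\qquad 
h_j^r=\sum_{S\ni j}\frac{H^r[S]}{|S|}\chi_{S\setminus j},
$$
$$
\mathcal D^{(r)}=\sum_SH^r[S]\partial_S,\qquad K_i^r=\sum_jM_{ij}w_jh_j^r=\sum_SM_i(S)H^r[S]\chi_S .
$$
The probability that $S_r\subseteq V_r$ for all $r$ is $k^{-\sum_r|S_r|}$ for disjoint sets and zero otherwise. Thus $K_{i,\alpha}$ and $\mathcal D^\alpha$ are the averages over the partition of $\prod_rK_i^r$ and $\prod_r\mathcal D^{(r)}$. It suffices to prove bounds that hold for every partition.

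For each partition, $\|H^r\|\le C$ and $\|h_j^r\|^2\le C/n$. Also $\gamma(H^r)\le C\gamma$, since $\Gamma_{H^r}$ is a bounded diagonal rescaling of $\Gamma_{H_{l_r}}$. By Jensen's inequality and Assumption 2,
$$
\|K_i^r\|^2\le Cn^{-1}\sum_jM_{ij}^2\le C\rho^2 .
$$
Together with the multiplication bound and $\rho\le1$, this proves the first claim.

**Step 2: splitting one factor.** Define
$$
\mathcal E^r=\sum_jy_jh_j^r\partial_j,\qquad\mathcal R_i^r=\sum_jM_{ij}\partial_j^*h_j^r .
$$
The function $h_j^r$ does not involve $w_j$. Locality gives $\partial_jZ_i=0$ for $j\notin N_i$, and admissibility gives $M_{ij}=y_j$ for $j\in N_i$. Therefore
$$
K_i^rZ_i=\mathcal E^rZ_i+\mathcal R_i^rZ_i .\tag{6}
$$
The operator $\mathcal E^r$ does not depend on $i$. We claim that $\mathcal E^r=\mathcal D^{(r)}+O(\epsilon)$. By Cauchy–Schwarz and (3),
$$
\Big\|\sum_j(y_j-1)h_j^r\partial_jf\Big\|\le Cn^{-1/2}\sum_j|y_j-1|\,\|\partial_jf\|\le C\rho\|f\| .
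$$
Moreover,
$$
\sum_jh_j^r\partial_j=\sum_P\sum_{Q\neq\emptyset}\frac{|Q|}{|P|+|Q|}\Gamma_{H^r}(P,Q)\partial_P^*\partial_Q .
$$
The terms with $P=\emptyset$ give $\mathcal D^{(r)}$. The others are $O(\gamma)$, by (4) applied to each pair of sizes $(|P|,|Q|)$. This proves the claim.

For any functions $f_i$ of bounded degree, (3) gives
$$
\Big\|n^{-1/2}\sum_i\mathcal R_i^rf_i\Big\|^2\le\frac C{n^2}\sum_j\Big\|\sum_iM_{ij}f_i\Big\|^2\le\frac{C\rho^2}n\sum_i\|f_i\|^2 .\tag{7}
$$

**Step 3: telescoping.** Operators with different superscripts act on disjoint sets of variables, so they commute. By (6),
$$
\Big(\prod_rK_i^r-\prod_r\mathcal E^r\Big)Z_i=\sum_r\mathcal R_i^r\Big(\prod_{u<r}\mathcal E^u\prod_{u>r}K_i^u\Big)Z_i .
$$
The operator in parentheses on the right is $O(1)$, uniformly in $i$. Sum over $i$, divide by $\sqrt n$, and apply (7). Since $\mathcal E^r$ annihilates constants,
$$
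n^{-1/2}\sum_i\prod_rK_i^rZ_i=\prod_r\mathcal E^rF+O(\rho)=\prod_r\mathcal D^{(r)}F+O(\epsilon).\qquad∎
$$

The second step concerns the operator
$$
\Psi=\sum_{|\alpha|\le\beta}\frac{(-1)^{|\alpha|}}{\alpha!}\varphi_\alpha(H)\mathcal D^\alpha .
$$
It is an approximate version of the projection onto the common kernel of a family of lowering operators, familiar from the harmonic oscillator (Louisell, 1973).

**Lemma 4.** Let $f$ have bounded degree and $\|f\|\le1$. Suppose $\mathcal D^\alpha f=O(\epsilon)$ whenever $|\alpha|=\beta+1$. Then $\|\Psi f\|^2\le\|f-v^\top H\|^2+C\epsilon$ for every $|v|\le1$.

*Proof.* Put $g=\Psi f$. The $l$th derivative of $\varphi_\alpha$ is $\alpha_l\varphi_{\alpha-e_l}$, where $e_l$ is the $l$th unit vector. By (5),
$$
\mathcal D_lg=\sum_{|\alpha|\le\beta}\frac{(-1)^{|\alpha|}}{\alpha!}\big\{\varphi_\alpha(H)\mathcal D^{\alpha+e_l}+\alpha_l\varphi_{\alpha-e_l}(H)\mathcal D^\alpha\big\}f+O(\epsilon).
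$$
The sum telescopes, leaving only derivatives of order $\beta+1$. Hence $\mathcal D_lg=O(\epsilon)$.

For a fixed polynomial $\psi$, let $\bar\psi(z)=\mathbb E\psi(z+\xi)$. We claim that, for all $u$ of bounded degree and norm,
$$
\langle g,\psi(H)u\rangle=\langle g,\bar\psi(\mathcal D)u\rangle+O(\epsilon).\tag{8}
$$
This is clear for constant $\psi$. By Lemma 2 and $\mathcal D_lg=O(\epsilon)$,
$$
\langle g,H_l\psi(H)u\rangle=\langle g,\mathcal D_l\psi(H)u\rangle+O(\epsilon)=\langle g,\psi(H)\mathcal D_lu+\psi_l(H)u\rangle+O(\epsilon).
$$
Gaussian integration by parts gives $\overline{z_l\psi}=z_l\bar\psi+\overline{\psi_l}$, so (8) follows by induction on the degree.

Apply (8) to each term of $\Psi f$. This gives $\|g\|^2=\langle g,\Pi(\mathcal D)f\rangle+O(\epsilon)$, where
$$
\Pi(z)=\sum_{|\alpha|\le\beta}\frac{(-z)^\alpha}{\alpha!}\mathbb E(z+\sqrt2\xi)^\alpha .
$$
The untruncated series equals $\mathbb E\exp(-|z|^2-\sqrt2z^\top\xi)=1$. Hence every monomial of $\Pi-1$ has degree above $\beta$, and $\Pi(\mathcal D)f=f+O(\epsilon)$. In addition, $\langle g,H_l\rangle=\langle\mathcal D_lg,1\rangle=O(\epsilon)$. Therefore
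$$
\|g\|^2=\langle g,f-v^\top H\rangle+O(\epsilon)\le\tfrac12\|g\|^2+\tfrac12\|f-v^\top H\|^2+O(\epsilon).\qquad∎
$$

*Proof of Theorem 1.* By (2) and Lemma 3,
$$
\sqrt n(\tilde\tau_\beta-\tau)=\Psi F+O(\epsilon).
$$
Since $\deg F\le\beta$, we have $\mathcal D^\alpha F=0$ for $|\alpha|=\beta+1$. Lemma 4 with $v=b$ proves the first bound.

For the second, $\mathcal D_lF=\sum_P\chi_P\sum_S\Gamma_F(P,S)H_l[S]=b_l+O\{\gamma(F)\}$. Higher derivatives are then $O\{\gamma(F)\}$, so $\Psi F=F-b^\top H+O\{\gamma(F)\}$. ∎

*Proof of Theorem 2.* Any $m$-set is contained in fewer than $2m$ of the neighborhoods $N_i$. Otherwise $m$ units outside the set would be adjacent to all of it. We also use Bonami's inequality, $\|f\|_4\le3^{\deg f/2}\|f\|$ (O'Donnell, 2014, Chapter 9).

Let $\beta=m+d$, $e=2\beta d$ and $\beta'=e+(e+1)m$. Split $Z_i=Z_i^{\rm lo}+Z_i^{\rm mid}+Z_i^{\rm hi}$ according to whether $|S|\le\beta$, $\beta<|S|\le\beta'$, or $|S|>\beta'$. Split $F$ in the same way.

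*The high part.* The function $\omega_i-1$ has degree at most $e$. By Lemma 3 and Bonami's inequality, $\|\omega_i-1\|_4\le C\rho$ and $\|Z_i^{\rm hi}\|_4\le C\|Z_i\|_4$.

Suppose $\chi_U$ occurs in $(\omega_i-1)Z_i^{\rm hi}$. Then $|U|\ge(e+1)m$ and $|U\setminus N_i|\le e$. Thus $N_i$ contains one of any $e+1$ fixed disjoint $m$-subsets of $U$. Each $\chi_U$ therefore occurs for at most $2m(e+1)$ units, and
$$
\Big\|n^{-1/2}\sum_i(\omega_i-1)Z_i^{\rm hi}\Big\|^2\le\frac Cn\sum_i\|\omega_i-1\|_4^2\|Z_i\|_4^2\le C\rho^2 .
$$
Put $f=F^{\rm lo}+F^{\rm mid}$. Applying Lemma 3 to $Z^{\rm lo}+Z^{\rm mid}$ gives
$$
\sqrt n(\tilde\tau_\beta-\tau)=\Psi f+F^{\rm hi}+O(\epsilon).
$$

*The middle part.* Only the coefficients $H_l[S]$ with $S\subseteq N_i$ contribute to $\mathcal D_lZ_i^{\rm mid}$. Their squares sum to at most $L\Delta/n\le2L\rho^2$. By (4), $\|\mathcal D_lZ_i^{\rm mid}\|\le C\rho\|Z_i\|$. Every set occurring in this function is a subset of $N_i$ with more than $m$ elements, so it occurs for fewer than $2m$ units. Hence $\mathcal D_lF^{\rm mid}=O(\rho)$.

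It follows that $f$ satisfies the hypothesis of Lemma 4. It also follows that $\Psi f=\Psi F^{\rm lo}+F^{\rm mid}+O(\epsilon)$. The first two terms on the right have degree at most $\beta'$, so they are orthogonal to $F^{\rm hi}$. Consequently,
$$
n\mathbb E(\tilde\tau_\beta-\tau)^2\le\|f-b^\top H\|^2+\|F^{\rm hi}\|^2+C\epsilon=\sigma^2+C\epsilon .\qquad∎
$$

### A.4 The lower bounds

Replacing $w_j$ by $x_jw_j$ preserves the design and the outcome classes, so we take $x=\mathbf 1$. Write $w(U)=\sum_{j\in U}w_j$. We repeatedly use $\mathbb E\{(u^\top w)^2(v^\top w)^2\}\le3|u|^2|v|^2$.

All three constructions use the classical comparison of two mixtures with a cosine-squared prior (see Tsybakov, 2009, Chapter 2). Let $\theta$ be a uniform sign, and let each $\zeta_k$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. These variables are independent of each other and of $w$. Each value of $(\theta,\zeta)$ specifies fixed potential outcomes. A lower bound on the average risk therefore holds for at least one such value.

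**Lemma 5.** Suppose $Z(w)=\sum_k\{\zeta_k+\theta t_k(w)\}g_k(w)$ for finitely many known scalar functions $t_k$ and vector functions $g_k$. For every function $X(w)$ and every estimator $\check X$,
$$
\mathbb E(\check X-\theta X)^2\ge\mathbb E\Big\{X^2\Big(1-\pi^2\sum_kt_k^2\Big)\Big\},
$$
where the left side also averages over the prior.

*Proof.* Condition on $w$. The data are a function of $(\zeta_k+\theta t_k)_k$. Let $p_\pm$ be the densities of this vector given $\theta=\pm1$. The Bayes risk for $\theta$ based on this vector is
$$
\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2,
$$
by Cauchy–Schwarz. The derivative of the square root of the prior density has squared $L^2$ norm $\pi^2/4$. Its translates by $\pm t_k$ are thus at squared distance at most $\pi^2t_k^2$, and their inner product is at least $1-\pi^2t_k^2/2$. These inner products lie in $[0,1]$, so the square of their product is at least $1-\pi^2\sum_kt_k^2$. Multiply by $X^2$ and average over $w$. ∎

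For an estimator $\check\tau$ we take $\check X=\sqrt n(\hat\tau-\check\tau)$, so that $\sqrt n(\check\tau-\tau)=F-\check X$.

*Proof of Theorem 3.* Let $B$ be a matrix as in Lemma 1. Put $\nu=\|B\|_*/\sqrt n$ and $c=B^\top\mathbf 1/\sqrt n$, and suppose $\nu\le1/2$ and $|c|\le1$. Write $B=\sum_ks_ku_kv_k^\top$ for a singular value decomposition with all $s_k>0$. Set
$$
\lambda_k^2=\frac{3ns_k}{4\|B\|_*},\qquad g_k=\lambda_ku_k,\qquad t_k=\frac{s_kv_k^\top w}{\lambda_k}.
$$
Then $Z=\sum_k\zeta_k\lambda_ku_k+\theta Bw$ is local and has degree one. Its average second moment is at most $3/4+\nu^2\le1$, and $F=\theta c^\top w$. Hence $Z\in\mathcal Z_1$ for every $(\theta,\zeta)$, with
$$
b=\theta\,\mathbf 1^\top B\mathbf 1/n,\qquad\sigma^2=|c|^2-b^2 .
$$
Since $\sum_ks_k^2/\lambda_k^2=4\nu^2/3$, Lemma 5 with $X=c^\top w$ gives
$$
n\mathbb E(\check\tau-\tau)^2\ge|c|^2(1-4\pi^2\nu^2)\ge|c|^2(1-40\nu^2).\tag{9}
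$$

For (a), take the maximizer in Lemma 1, scaled so that $\nu^2+|c|^2=\delta^2$ with $\delta^2=\rho^2/20$. Then $b^2=\rho^2\delta^2$ and $|c|^2\nu^2\le\delta^4/4$. By (9), the excess over $\sigma^2$ is at least $\rho^2\delta^2-10\delta^4=\rho^4/40$.

Given $H$, the signs are exchangeable, and $\mathbb E(w_iw_j\mid H)=(H^2-1)/(n-1)$ for $i\ne j$. Splitting $c$ into its components along and orthogonal to $\mathbf 1$ gives
$$
\mathbb E(F^2\mid H)=b^2H^2+\sigma^2\frac{n-H^2}{n-1}.
$$
This proves the bound under rerandomization.

For (b), let $B$ average within each clique. Then $\nu^2=g^2/n$ and $F=\theta H$, and (9) applies. For cliques of equal size, choose $u_k=v_k$ to be the normalized clique indicators. This gives $|Z_i|\le\sqrt3/2+1$. ∎

*Proof of Theorem 4.* Let $t=\sqrt{20n}$ and $\delta>0$. Take $t_j=w_j/t$ and $(g_j)_i=\delta t\Delta^{-2}\bar A_{ij}w(N_i)w_j$. Then
$$
Z_i=\delta\Delta^{-2}w(N_i)\Big(t\sum_{j\in N_i}\zeta_jw_j+\theta|N_i|\Big).
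$$
This function is local and quadratic. Its two terms are even and odd in $w$, and hence orthogonal. Thus
$$
\mathbb EZ_i^2\le\delta^2(3t^2/\Delta^2+1/\Delta)\le61\delta^2,
$$
and $\|Z_i\|_4\le3\|Z_i\|$ by Bonami's inequality.

The odd part of $F$ has norm at most $\delta$. The even part is the centered version of $\delta tn^{-1/2}\Delta^{-2}w^\top\bar A^2\operatorname{diag}(\zeta)w$. Since $\operatorname{Var}(w^\top Tw)\le2\|T\|_{\rm F}^2$ for every matrix $T$, we obtain $\|F\|^2\le\delta^2(1+40c_0)$. A small $\delta$ depending only on $c_0$ therefore places every $Z$ in $\mathcal Z_2\cap\mathcal Z_\infty$.

The even part is orthogonal to $H$, so $b=\theta\delta\sum_i|N_i|^2/(n\Delta^2)$ and $|b|\ge\delta/4$. Finally, $\sum_jt_j^2=1/20$. Lemma 5 with $X=|b|$ gives $\mathbb E(\check b-b)^2\ge\delta^2/32$. ∎

*Proof of Corollary 2.* Fix $m>2/(1-\kappa)$. The expected number of complete bipartite subgraphs with $m$ vertices on each side is at most $n^{2m-(1-\kappa)m^2}$, which tends to zero. Theorem 2 and Proposition 1(c) give the first bound.

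With probability tending to one, all degrees are $\{1+o(1)\}n^\kappa$ by Chernoff's inequality. The matrix bound in Section A.1 gives $\|\bar A-n^{\kappa-1}\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt\Delta$. All singular values of $\bar A$ except the first are then at most $C\sqrt\Delta$. Hence $\operatorname{tr}(\bar A^4)\le\Delta^4+C^4n\Delta^2=O(\Delta^4)$, and Theorem 4 applies. ∎

*Proof of Theorem 5.* Let $A_0$ be the adjacency matrix of the graph deleted from a cluster. Take $M$ block diagonal with blocks $\mathbf 1\mathbf 1^\top-(s/k)A_0$. Then $(M,\mathbf 1)$ is admissible and $\|M\|_{\rm op}=s\lambda/k$, which proves the bound on $\rho$.

*A partition of each cluster.* Call $j$ a *missing neighbor* of $i$ if their edge was deleted. Join two units if they are missing neighbors of a common unit. The resulting graph has maximum degree below $4k^2$. Hajnal and Szemerédi (1970) show that a graph of maximum degree below $r$ has a proper $r$-coloring whose class sizes differ by at most one.

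Since $s\ge8k^2$, each cluster therefore splits into $4k^2$ classes $U$ with $2\le|U|\le s/(2k)$, and no unit has two missing neighbors in one class. Let $I_U$ be the set of members of the cluster with no missing neighbor in $U$. Then $|I_U|=s-k|U|\ge s/2$.

*The outcomes.* Define a vector $e_U(w)$, zero outside the cluster of $U$, by
$$
(e_U)_i=\begin{cases}w_j,& i\text{ has the missing neighbor }j\in U,\\ -k\,w(U)/|I_U|,& i\in I_U.\end{cases}
$$
Its coordinates sum to zero. The product $\chi_Ue_U$ is local: in the first case $w_j$ cancels, and in the second $U\subseteq N_i$. For clusters $V$ and classes $U$, put
$$
g_V=\tfrac14\mathbf 1_V,\qquad t_V=\frac{4w(V)}s,\qquad g_U=\frac{\chi_Ue_U}{4\sqrt k},\qquad t_U=-\frac{4\sqrt k\,\chi_U}s,
$$
and define $Z$ as in Lemma 5. For $i\in V$, the coefficient of $\theta$ in $Z_i$ is $s^{-1}\{w(V)-\sum_U(e_U)_i\}$. The missing neighbors cancel from this expression, so $Z$ is local. Summing over $i$ gives $F=\theta H$.

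*Fourth moments.* The coefficient of $\theta$ is linear in $w$, with second moment at most $4/s$. The sum $\sum_U\zeta_U(g_U)_i$ has independent centered terms, each with kurtosis at most three, and its variance is at most $(1+4k/s)/16\le1/8$. Therefore
$$
\|Z_i\|_4\le\tfrac14+3^{1/4}\big(8^{-1/2}+2s^{-1/2}\big)<1,
$$
so $Z\in\mathcal Z_\infty$.

*The risk.* We have
$$
\mathbb E\Big\{H^2\Big(\sum_Vt_V^2+\sum_Ut_U^2\Big)\Big\}\le\frac{48n}{s^2}+\frac{64nk^3}{s^3}\le\frac{112n}{s^2}.
$$
Lemma 5 with $X=H$ completes the proof, since $112\pi^2<1200$. ∎
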